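# How the Network Shapes Greedy Outbreak Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does greedy sensor placement work better in a branching pipe system than in a densely meshed one? And how many greedily placed sensors does it take to do as well as the best $k$?

The CELF algorithm of Leskovec et al. never looks at the edges of the network, and neither does its $1-1/e$ guarantee for unit costs. We fix the network, keep unit costs, and allow arbitrary outbreaks that spread along edges. We then describe the algorithm's worst case on *every* network.

First, the number of greedy sensors needed to match a given placement of $k$ sensors is, in the worst case, exactly $k$ plus the length of a longest *ear sequence* starting from that placement. On forests, $2k-1$ greedy sensors therefore always match the best $k$. We also show that on forests $k$ greedy sensors earn at least $2/3$ of the optimal reward.

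Second, the worst-case approximation ratio on a network $G$ is $1-1/e+\Theta(\sigma(G))$. Here $\sigma(G)$ is the least node congestion with which two independent, identically distributed nodes can be connected. As a consequence, the greedy algorithm beats $1-1/e$ by a constant on a class of networks if and only if the class has bounded treewidth.

**Keywords:** Sensor placement; Greedy algorithm; Submodular functions; Ear decompositions; Treewidth.

## 1. INTRODUCTION

Leskovec et al. [15] study where to monitor a network so that a spreading process is noticed early. The process may be a contaminant in water pipes or a story passed between blogs. They show that the reduction in expected damage is submodular. With unit costs, their CELF algorithm is a fast implementation of the greedy algorithm, and so it obtains a $1-1/e$ fraction of the best possible reduction [17].

A distinctive feature of their formulation is that it assumes no law of propagation. Outbreaks are inputs, taken from logs or from a simulator. Once they are stored, the network is discarded, and a tree receives the same guarantee as a complete graph. Yet the network still imposes one restriction: the nodes that an outbreak has reached form a connected set. We ask what this restriction is worth.

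The question has two parts. One is whether the network improves the factor $1-1/e$. The other concerns the damage itself, which is the quantity that [15] first sets out to minimize. A placement that prevents 63% of the damage is poor if another prevents all of it, and for general objectives no number of greedy steps depending only on $k$ closes this gap.

For unit costs, we contribute the following:

- For every network and every placement, we determine exactly how many greedy sensors are needed, in the worst case, to match that placement (Theorem 2).
- For every network, we determine up to absolute constant factors how far the worst-case greedy ratio lies above $1-1/e$ (Theorem 3).
- On forests, we show that $2k-1$ greedy sensors match the best $k$, and that $k$ greedy sensors achieve ratio at least $2/3$ (Section 4).
- On networks of treewidth $\tau\ge1$, we place the advantage over $1-1/e$ between $\Omega(1/\tau)$ and $O(\log(\tau+1)/\tau)$, and show that both orders occur (Section 5).

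All proofs are in the Appendix.

## 2. OUTBREAK DETECTION ON A FIXED NETWORK

### 2.1 Problem statement

A network is a finite graph $G=(V,E)$ with $n\ge1$ nodes. Edge directions are ignored. A node set is *connected* if it is nonempty and induces a connected subgraph.

An *outbreak model* on $G$ has finitely many scenarios $i$, with probabilities $P(i)$. Scenario $i$ reaches node $s$ at time $T(i,s)\in[0,\infty]$. For each finite $t$, the set $\{s:T(i,s)\le t\}$ must be empty or connected. Detection at time $t$ incurs a penalty $\pi_i(t)$, where $\pi_i:[0,\infty]\to[0,\infty)$ is nondecreasing. The *penalty* and *reward* of a placement $A\subseteq V$ are

$$\pi(A)=\sum_i P(i)\,\pi_i\Big(\min_{s\in A}T(i,s)\Big),\qquad R(A)=\pi(\emptyset)-\pi(A).$$

This includes the detection likelihood, detection time and population affected objectives of [15]. For detection likelihood, $\pi(A)$ is the probability of missing the outbreak.

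A *greedy run* lists the nodes as $g_1,\dots,g_n$. With $A_t=\{g_1,\dots,g_t\}$, each $g_t$ is chosen to maximize the gain $\gamma_t=R(A_t)-R(A_{t-1})$, and ties are broken arbitrarily. With unit costs and budget $k$, CELF returns $A_k$ for some greedy run.

The *greedy ratio* of the network is

$$\rho(G)=\inf\frac{R(A_k)}{\max_{|O|=k}R(O)},$$

where the infimum ranges over all models with $R\not\equiv0$, all budgets $1\le k\le n$, and all greedy runs.

### 2.2 What the network implies about the objective

**THEOREM 1.** *For every outbreak model on $G$, there are weights $w(C)\ge0$ on the connected sets of $G$ such that*
$$R(A)=\sum_{C:\,C\cap A\ne\emptyset}w(C).$$
*Conversely, every nonzero function of this form is a positive multiple of a detection likelihood reward on $G$.*

We call the weighted sets *traces*. The *load* that a family of traces puts on a node is the total weight of its members containing that node. The gains $\gamma_t$ are nonincreasing, and the greedy rule says that

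$$\text{the traces missing }A_{t-1}\text{ put load at most }\gamma_t\text{ on every node.}\tag{1}$$

This is how the network enters the analysis. In the usual bad example, each greedy node shares a little weight with each optimal node. In a network, the shared traces must pass through intermediate nodes. If too many pass through one node, the algorithm selects that node instead.

## 3. BOUNDS FOR EVERY NETWORK

### 3.1 Matching the penalty of a placement

An *ear* of a set $U\subseteq V$ is a path with two distinct ends in $U$ and at least one inner node, all of whose inner nodes lie outside $U$. An *ear sequence* for $O$ is a list of paths $P_1,\dots,P_m$ in which $P_j$ is an ear of $O\cup V(P_1)\cup\dots\cup V(P_{j-1})$. Let $\operatorname{ear}(G,O)$ be the largest possible $m$.

**THEOREM 2.** *Let $O\subseteq V$ be nonempty, and let $L=|O|+\operatorname{ear}(G,O)$.*

*(i) For every outbreak model on $G$, every greedy run satisfies $\pi(A_L)\le\pi(O)$.*

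*(ii) There is a detection likelihood model on $G$ with $\pi(O)=0$ in which every greedy run has $\pi(A_{L-1})>0$.*

The transition takes a single step. With $L$ sensors the algorithm loses nothing against $O$. With $L-1$ sensors it has no multiplicative guarantee on the penalty at all. The exact budget needed to match the best $k$ sensors in every model is therefore $k+\max_{|O|=k}\operatorname{ear}(G,O)$.

The proof moves each greedy node toward $O$, up to the last node that all remaining routes must use. That node either belongs to $O$ or accounts for a new ear.

### 3.2 The approximation ratio

A *random connection* in $G$ is a random triple $(X,Y,Q)$, where $X$ and $Y$ are independent, identically distributed nodes and $Q$ is a connected set containing both. The *exposure* of $G$ is

$$\sigma(G)=\min_{(X,Y,Q)}\ \max_{v\in V}\ \Pr[v\in Q].$$

The minimum exists by compactness, and $1/n\le\sigma(G)\le1$. Exposure is large when bottlenecks are unavoidable. It is small when some part of the network can spread traffic over many routes.

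**THEOREM 3.** *There is an absolute constant $c>0$ such that, for every network $G$,*
$$c\,\sigma(G)\ \le\ \rho(G)-(1-1/e)\ \le\ 400\,\sigma(G).$$
*Moreover, for every integer $1\le k\le 1/(520\,\sigma(G))$, some detection likelihood model on $G$ has a greedy run whose ratio at budget $k$ is exactly $1-(1-1/k)^k$.*

The lower bound holds for all budgets, whereas the classical guarantee $1-(1-1/k)^k$ tends to $1-1/e$. Our proof gives only $c=10^{-11}$. The theorem thus identifies the order of the advantage, and is not meant as a numerical guarantee.

For the lower bound, we show that a nearly worst-case run spreads its traces thinly over many pairs of nodes. We then join these traces into a random connection of small congestion. For the upper bound, we use a random connection to embed the classical bad example without making any intermediate node attractive.

## 4. CASE STUDY 1: BRANCHING NETWORKS

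The *cycle rank* of $G$ is $|E|-|V|$ plus the number of components. It counts the independent loops of a pipe system.

**COROLLARY 4.** *If $G$ has cycle rank $r$, then in every outbreak model the first $\min\{n,2k-1+r\}$ greedy sensors incur no more penalty than the best $k$ sensors.*

For forests, $2k-1$ cannot be lowered: on a path with $2k-1$ nodes, the odd-numbered nodes admit $k-1$ ears. Some restriction on loops is also needed. In $K_{2,m}$ the two nodes on one side admit $m$ ears, so matching two sensors can take $m+2$ greedy steps.

Without extra sensors, forests have an explicit ratio above $1-1/e\approx0.632$.

**THEOREM 5.** *Every forest has $\rho(G)\ge2/3$. There is a tree on six nodes with $\rho(G)\le11/15$.*

## 5. CASE STUDY 2: MESHED NETWORKS

Exposure is closely related to the inverse of treewidth, which gives a more familiar form of Theorem 3.

**THEOREM 6.** *If $G$ has treewidth $\tau\ge1$, then*
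$$\Omega(1/\tau)\ \le\ \rho(G)-(1-1/e)\ \le\ O(\log(\tau+1)/\tau).$$
*The advantage is $\Theta(1/\tau)$ for planar networks. It is $\Theta(\log\tau/\tau)$ for networks of maximum degree three with $\tau=\Theta(n)$, such as cubic expanders.*

Hence a class of networks has greedy ratio bounded away from $1-1/e$ exactly when its treewidth is bounded. Planarity alone does not suffice, since the advantage on an $r\times r$ street grid is $\Theta(1/r)$.

The two parts of our question thus have different answers. The networks $K_{2,m}$ have treewidth at most two, so they share a constant advantage in reward. Yet no bounded number of greedy sensors matches the best two on all of them.

## 6. DISCUSSION AND RELATED WORK

### 6.1 Influence maximization and node costs

In the Triggering Model [13], a target is influenced when the seeds meet the set of nodes that reach it in a random subgraph. This set is connected in the underlying undirected network, so influence has the form in Theorem 1. All our positive guarantees therefore apply to greedy seeding with exact marginal gains. For instance, on a tree, $2k-1$ greedy seeds are at least as influential as any $k$ seeds. Our bad examples use correlated outbreaks, and we do not claim them for independent cascades.

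Some assumption on costs is necessary. Any weighted coverage function can be placed on the leaves of a star by adding the center to every trace. If the center is unaffordable, the tree structure gives no help.

### 6.2 Related work

**Guarantees for the greedy algorithm.** The bound $1-(1-1/k)^k$ [17] is tight for coverage [12], and beating $1-1/e$ by a constant is NP-hard in general [8]. Better guarantees are known under bounded curvature [5] and for random instances [1]. Wolsey [22] bounds the number of steps needed for full coverage in terms of the numerical values of the objective. Goyal et al. [11] give a coverage example in which two optimal elements require arbitrarily many greedy steps. Theorem 2(ii) uses geometric weights in the same way.

**Greedy selection in networks.** The closest earlier results concern influence in undirected graphs. Khanna and Lucier [14] prove a constant improvement over $1-1/e$ for independent cascades. Schoenebeck, Tao and Yu [21] show that the improvement for linear thresholds vanishes as $k$ grows. Both study the structure of nearly tight greedy runs, as our lower bound does. They fix the propagation law and vary the network, while we fix the network and vary the outbreaks.

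Greedy interception of paths is analyzed in [2, 10], and [10] solves the betweenness objective exactly on trees. Požar [18] uses bounded treewidth to compute greedy influence solutions quickly. We know of no earlier characterization, for each network, of either the greedy ratio or the matching budget. Our results concern the greedy algorithm, and do not assert that other algorithms cannot do better.

**Routing and treewidth.** Exposure is a concurrent-flow parameter of the kind studied in [9, 16], and is related to the linkage capacity of Curticapean et al. [6]. We borrow the use of graph blow-ups from [6, 16], and we apply the immersion theorem of DeVos et al. [7]. Grouping terminals along trees is a technique of Chekuri, Khanna and Shepherd [4]. Lemma 8 is close in spirit to the balanced crown decomposition [3].

## 7. CONCLUSIONS

With unit costs, connectivity of outbreaks alone gives the greedy algorithm guarantees that submodularity does not. Ear sequences determine exactly when it matches a given placement. Exposure determines, up to constant factors, how far its ratio lies above $1-1/e$. The exact worst-case ratio over forests, which lies in $[2/3,11/15]$, remains open, as do sharp constants in Theorem 3.

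## APPENDIX

### A. Proof of Theorem 1

Let $t_1<\dots<t_m$ be the finite arrival times of scenario $i$, and put $t_{m+1}=\infty$. Give the set $\{s:T(i,s)\le t_j\}$ weight $P(i)(\pi_i(t_{j+1})-\pi_i(t_j))$. If $A$ detects the scenario at time $t_j$, the weights of the sets that it meets telescope to $P(i)(\pi_i(\infty)-\pi_i(t_j))$. Now sum over $i$.

Conversely, for each trace $C$ create a scenario with probability proportional to $w(C)$, which spreads along a spanning tree of $C$ and then stops. ∎

### B. Proofs of Theorem 2 and Corollary 4

A *fork* from $v\notin U$ to $U$ is a pair of paths from $v$ to $U$ that share only $v$. By Menger's theorem, if $v$ has a path to $U$ but no fork, then some node other than $v$ lies on all paths from $v$ to $U$.

**Part (i).** We choose distinct nodes $v_1,v_2,\dots$, write $U_t=\{v_1,\dots,v_t\}$, and stop when $O\subseteq U_t$. We maintain the invariant that *every trace meeting both $O$ and $A_t$ meets $U_t$*.

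At step $t$, let $G'=G-U_{t-1}$ and $O'=O\setminus U_{t-1}$. If $G'$ has no path from $g_t$ to $O'$, which includes the case $g_t\in U_{t-1}$, choose any $v_t\in O'$. Otherwise fix one such path, and let $v_t$ be its last node that lies on all such paths.

Either $v_t\in O'$, or $v_t$ has a fork to $O'$ in $G'$. If neither held, Menger's theorem would give a later node of the fixed path lying on all paths from $g_t$ to $O'$.

A trace that meets $O$, contains $g_t$ and misses $U_{t-1}$ contains a path from $g_t$ to $O'$ in $G'$. It therefore contains $v_t$, and the invariant is preserved.

Suppose that we stop at step $\ell\le n$. By the invariant, the traces that meet $O$, contain $v_t$ and miss $U_{t-1}$ also miss $A_{t-1}$. By (1), they weigh at most $\gamma_t$. Every trace meeting $O$ is counted at some step, so $R(O)\le\gamma_1+\dots+\gamma_\ell=R(A_\ell)$.

It remains to show that $\ell\le L$. Process the nodes $v_t\notin O$ in decreasing order of $t$, growing a set that initially equals $O$. For each such node, cut both paths of its fork at their first nodes in the current set, and add the resulting path to the set. Forks from later steps avoid $v_t$, so $v_t$ was not yet in the set. The added path is thus an ear. Hence $\ell-|O|\le\operatorname{ear}(G,O)$.

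**Part (ii).** Take a longest ear sequence $P_1,\dots,P_m$. Let $H_j$ be the graph formed by the nodes of $O$ and the first $j$ ears, and let $v_j$ be an inner node of $P_j$.

After any one node of $H_j$ is deleted, every remaining node can still reach $O$. This follows by induction on $j$, since each remaining inner node of $P_j$ can still reach one of its two ends. Hence $v_j$ has a fork to $O$ in $H_j$.

Make each path of this fork a trace of weight $4^j$. Give each singleton $\{o\}$ with $o\in O$ weight 1. Every trace meets $O$, so $\pi(O)=0$.

Suppose that the algorithm has selected $v_m,\dots,v_{j+1}$. These nodes lie outside $H_j$, so exactly the singletons and the first $j$ forks remain. Node $v_j$ has gain $2\cdot4^j$. Every other node has gain at most
$$4^j+2\sum_{i=1}^{j-1}4^i+1<2\cdot4^j.$$
The first $m$ choices are therefore $v_m,\dots,v_1$. Another $|O|-1$ choices leave some singleton undetected. ∎

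**Corollary 4.** Let $|O|=k$. Each ear adds one more edge than it adds nodes, so $H_m$ has cycle rank at least $m-k+1$. A subgraph of $G$ has cycle rank at most $r$, which gives $m\le k-1+r$. Apply Theorem 2(i) to an optimal $O$. ∎

### C. Proof of the lower bound in Theorem 3

We use the following result [7, Theorem 1.3]: *a simple graph of minimum degree at least $200r$ has $r$ nodes that are joined, pair by pair, by mutually edge-disjoint paths.*

**LEMMA 7.** *Let $H$ be a simple graph on $m$ nodes, and let $\phi:V(H)\to V$ be any map. Suppose that each edge $e=ab$ has a weight $c_e\in(0,\delta]$ and a random connected set $Q_e$ of $G$ containing $\phi(a)$ and $\phi(b)$. If $W=\sum_ec_e>0$ and $\sum_e c_e\Pr[v\in Q_e]\le\Lambda$ for every $v\in V$, then*
$$\sigma(G)\le80000\,\Lambda\,\delta\,(m/W)^2.$$

*Proof.* Replace each node of $H$ by $N$ copies. Replace each edge $e$ by $\lfloor N^2c_e/\delta\rfloor$ distinct edges between the copies of its ends. The resulting simple graph has a subgraph whose minimum degree is at least the graph's ratio of edges to nodes. As $N\to\infty$, the cited theorem therefore gives
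$$r=(1-o(1))\frac{NW}{200\,\delta m}$$
nodes joined by edge-disjoint paths.

Choose two of these nodes independently and uniformly, and let $X,Y$ be their images in $G$. If the two choices coincide, put $Q=\{X\}$. Otherwise let $Q$ be the union of samples of the sets $Q_e$ along their path. Consecutive sets intersect, so $Q$ is connected and contains $X$ and $Y$.

Each edge of the enlarged graph is used with probability at most $2/r^2$. Thus
$$\Pr[v\in Q]\le\frac1r+\frac{2}{r^2}\cdot\frac{N^2\Lambda}{\delta}.$$
Let $N\to\infty$. ∎

Now fix a model, a greedy run, and an optimal placement $O$ of size $k$. Scale the weights so that $R(O)=k$, and write $R(A_k)=(1-1/e+\varepsilon)k$. We prove that $\sigma(G)\le10^{11}\varepsilon$. We may assume that $\varepsilon\le10^{-4}$.

**Step 1: the run has little slack.** Assign each trace meeting $O$ to one node of $O$ that it contains. Let $x_t(o)$ be the weight of the traces assigned to $o$ that miss $A_{t-1}$. Put
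$$a_t(o)=x_t(o)-x_{t+1}(o),\qquad \bar x_t=\frac1k\sum_ox_t(o),$$
$$u_t=\gamma_t-\bar x_t,\qquad b_t=\gamma_t-\sum_oa_t(o).$$
By (1), $x_t(o)\le\gamma_t$. Also $u_t,b_t\ge0$ and $\bar x_t\le\bar x_1=1$.

Let $D_t=k-R(A_{t-1})$ and $q=1-1/k$. Then $k\bar x_t=D_t+\sum_{s<t}b_s$, and so
$$D_{t+1}=qD_t-u_t-\frac1k\sum_{s<t}b_s.$$
Unrolling this recurrence gives
$$(1/e-\varepsilon)k=kq^k-\sum_{t=1}^kq^{k-t}\Big(u_t+\frac1k\sum_{s<t}b_s\Big).$$
We have $q^{k-t}\ge1/e$ and $q^k\le e^{-1-1/(2k)}\le1/e-1/(9k)$. Therefore
$$\varepsilon\ge\frac1{9k},\qquad \sum_{t=1}^ku_t+\sum_{s=1}^k\Big(1-\frac sk\Big)b_s\le3\varepsilon k.\tag{2}$$

In particular, $k>1000$. For all $t\le k$ we have $\gamma_t\ge\bar x_t\ge D_{k+1}/k\ge1/3$. Also $t\gamma_t\le\sum_{s\le t}\gamma_s\le t+3\varepsilon k$, so $\gamma_t\le2$ when $k/5\le t\le k$.

Let $J=\{s:k/4<s\le3k/4\}$. By (2),
$$\sum_{s\in J}\sum_oa_s(o)\ge\frac{k/2-1}{3}-12\varepsilon k\ge0.16\,k.\tag{3}$$

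**Step 2: much of this weight is spread thinly.** Put $h=\lceil200\varepsilon k\rceil$ and $\delta=4h/k$. By (2), $h\le209\varepsilon k\le0.021k$ and $\delta\le836\varepsilon$. Call an entry $a_s(o)$ *large* if it exceeds $\delta$.

For $k/5\le t\le3k/4$, consider the block of steps $t,\dots,t+h-1$. The entries of $o$ in this block sum to $d(o)=x_t(o)-x_{t+h}(o)$. We have $x_t(o)\le u_t+\bar x_t$ and $\bar x_t\le\bar x_{t+h}+2h/k\le\gamma_{t+h}+\delta/2$. Hence
$$d(o)-\delta/2\le u_t+\big(\gamma_{t+h}-x_{t+h}(o)\big).$$
The right side is nonnegative, and its sum over $o$ is $k(u_t+u_{t+h})$.

If $o$ has a large entry in the block, then $d(o)\le2(d(o)-\delta/2)$. So the large entries of the block total at most $2k(u_t+u_{t+h})$. Every $s\in J$ belongs to $h$ of these blocks. By (2), the large entries with $s\in J$ therefore total at most $12\varepsilon k^2/h\le0.06k$. By (3), the other entries with $s\in J$ total at least $k/10$.

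**Step 3: a random connection.** Let $H$ be the bipartite graph with sides $J$ and $O$ that has an edge $so$ of weight $a_s(o)$ whenever $0<a_s(o)\le\delta$. Put $\phi(s)=g_s$ and $\phi(o)=o$. Draw $Q_{so}$, proportionally to weight, from the traces assigned to $o$ that are first detected at step $s$.

Each trace belongs to at most one edge, and all these traces miss $A_{\min J-1}$. By (1), we may take $\Lambda=2$. Since $m\le2k$ and $W\ge k/10$, Lemma 7 gives
$$\sigma(G)\le80000\cdot2\cdot836\varepsilon\cdot400<10^{11}\varepsilon.\qquad∎$$

### D. Proof of the upper bound in Theorem 3

Write $\sigma=\sigma(G)$. If $\sigma>1/520$, the bound follows from $\rho(G)\le1$. Otherwise let $(X,Y,Q)$ attain $\sigma$, and let $\mu$ be the distribution of $X$. Its support lies in one component, so we may work in that component and assume that $G$ is connected.

Put $\theta=32\sigma<1/2$. Call a set *heavy* if its $\mu$-mass is at least $\theta$, and *light* otherwise.

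**LEMMA 8.** *$V$ has a partition into $p\ge1/(130\sigma)$ heavy connected sets.*

*Proof.* Choose a partition into heavy connected sets $B_1,\dots,B_p$ with $p$ maximum. Subject to this, minimize $\Phi=\sum_i\max\{\mu(B_i)-4\theta,0\}$. Any family of disjoint heavy connected sets can be grown into a partition, so no such family has more than $p$ members.

Call $B_i$ *big* if $\mu(B_i)\ge3\theta$. In a rooted spanning tree of each big set, choose a lowest node whose subtree is heavy. Deleting this node splits the tree into *pieces*. The pieces below it are light by its choice, and the piece above it is light by the maximality of $p$. Let $U$ be the set of chosen nodes, and let $D$ be the union of all pieces.

Every component of $G[D]$ is light. Otherwise, adding adjacent pieces one at a time would give a connected union of pieces with mass in $[\theta,2\theta)$. Removing this union leaves every big set connected and heavy, which contradicts the maximality of $p$.

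Let $C$ be a component of $G[D]$ that contains positive mass from some $B_i$ with $\mu(B_i)>4\theta$. Suppose that $C$ is adjacent to a set $B_j$ that is not big. Moving $C$ into $B_j$ keeps all sets connected and heavy, keeps $\mu(B_j)<4\theta$, and lowers $\Phi$. This is impossible, so $C$ is a component of $G-U$.

Let $M$ be the union of $U$ and the light components of $G-U$. We have shown that $M$ contains all the mass of the sets with $\mu(B_i)>4\theta$. Thus $1\le4\theta p+\mu(M)$.

Finally, $Q$ meets $U$ if $X\in U$, or if $X$ lies in a light component of $G-U$ and $Y$ lies outside that component. Hence $p\sigma\ge(1-\theta)\mu(M)\ge\mu(M)/2$. Together, these bounds give $1\le130\sigma p$. ∎

**Choosing terminals.** Fix a spanning tree of each $B_i$. Choose a *center* $z_i\in B_i$ whose deletion leaves tree components of mass at most $\mu(B_i)/2$. Let $\Gamma$ be the set of centers.

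Call a node $x$ in the support of $\mu$ *good* if $\Pr[Q\cap\Gamma\ne\emptyset\mid X=x]\le1/4$. By Markov's inequality, the other nodes have total mass at most $4p\sigma$. Call $B_i$ *usable* if good nodes carry at least $3/4$ of its mass. An unusable set has more than $\theta/4=8\sigma$ mass on nodes that are not good. Hence at least $p/2\ge1/(260\sigma)$ sets are usable.

**Connecting two terminals.** For distinct usable sets $B_i$ and $B_j$, build a random set as follows.

1. Draw $x$ and $x'$ from $\mu$ conditioned on the good nodes of $B_i$ and $B_j$, respectively.
2. Draw $y$ from $\mu$. Draw $Q_1$ and $Q_2$ from the laws of $Q$ given $(X,Y)=(x,y)$ and $(X,Y)=(x',y)$. Keeping $x$ and $x'$ fixed, repeat this step until both sets avoid $\Gamma$.
3. Output the union of $Q_1$, $Q_2$, and the tree paths from $z_i$ to $x$ and from $z_j$ to $x'$.

The output is connected and meets $\Gamma$ exactly in $\{z_i,z_j\}$. Each attempt in step 2 succeeds with probability at least $1/2$.

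Let $v\notin\Gamma$. It lies on the tree path from $z_i$ only if $v\in B_i$, and then with probability at most $(1/2)/(3/4)=2/3$. Moreover,
$$\Pr[v\in Q_1]\le\beta_i(v):=\frac{2}{3\theta/4}\Pr[v\in Q,\ X\in B_i],\qquad \sum_i\beta_i(v)\le\frac{8\sigma}{3\theta}=\frac1{12}.$$
The corresponding bounds hold at the end $z_j$.

**The outbreak model.** Let $1\le k\le1/(520\sigma)$ and $q=1-1/k$, with $q^0=1$. Name the centers of $2k$ usable sets $g_1,\dots,g_k,o_1,\dots,o_k$. For each pair $(t,j)$, distribute weight $q^{t-1}/k$ according to the random set connecting $g_t$ and $o_j$. Give each singleton $\{o_j\}$ weight $q^k$.

Suppose that $g_1,\dots,g_{t-1}$ have been selected. Each $g_s$ with $s\ge t$ has gain $q^{s-1}$. Each $o_j$ has gain $\sum_{s=t}^kq^{s-1}/k+q^k=q^{t-1}$. Unused centers have gain zero. In particular, the remaining traces through any one center weigh at most $q^{t-1}\le1$.

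A node outside $\Gamma$ belongs to only one set $B_i$. Its gain is therefore at most
$$\tfrac23q^{t-1}+\tfrac1{12}<q^{t-1},$$
where we used $q^{t-1}\ge1/e>1/4$. So $g_1,\dots,g_k$ begins a greedy run, and it earns $k(1-q^k)$. The nodes $o_j$ detect every trace and earn $k$. The ratio is exactly $1-q^k$. Adding a tiny weight to each $\{g_t\}$ would force these choices while changing the ratio arbitrarily little.

Finally, take $k=\lfloor1/(520\sigma)\rfloor\ge1/(1040\sigma)$. Then $1-q^k\le1-1/e+1/(ek)\le1-1/e+400\sigma$. ∎

### E. Proof of Theorem 5

For real $Z$ and $K\ge0$, define
$$F(Z,K)=\max_{0\le\lambda\le1}\big[(2\lambda-\lambda^2)Z-2\lambda^2K\big].$$
This equals $Z^2/(Z+2K)$ for $Z>0$, and zero otherwise. As a maximum of linear functions, $F$ is subadditive. It is nonincreasing in $K$, and nondecreasing and 1-Lipschitz in $Z$.

**LEMMA 9.** *Consider a tree, a set $O$ of $k\ge1$ nodes, and traces of total weight $W$ that all meet $O$. Let $g_1,\dots,g_m$ be a possibly empty list of nodes, with numbers $z_1\ge\dots\ge z_m\ge0$. Suppose that, for each $t$, the traces missing $g_1,\dots,g_{t-1}$ put load at most $1+z_t$ on every node. Suppose also that the traces missing the whole list put load at most 1 on every node. Put $S=\sum_tz_t$, $Z=W-k$ and $K=k-1$. Then:*

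*(a) if all $z_t\le1$, then $S\ge F(Z,K)$;*

*(b) in all cases, $3S\ge2Z-K$.*

*Proof.* If the list is empty, then $Z\le0$. Otherwise, with $z=z_1$, summing the loads on $O$ gives $Z\le kz$. In either case $S\ge\max\{Z,0\}/k$. This settles both claims when $Z\le0$ or $k=1$. We proceed by induction on $k$, assuming that $Z>0$ and $k\ge2$.

Let $v$ be the node closest to $g_1$ in the smallest subtree containing $O$. Every trace through $g_1$ contains $v$. Delete $v$ and the traces through it, which weigh at most $1+z$. Each resulting component that meets $O$ satisfies the hypotheses, with its own traces and the list entries $t\ge2$ that lie in it. Denote its parameters by $S_i,Z_i,K_i$.

Either $v\in O$, or at least two components meet $O$. Hence each component has fewer than $k$ nodes of $O$, and
$$S\ge z+\sum_iS_i,\qquad\sum_iZ_i\ge Z-1-z,\qquad\sum_iK_i\le K-1.\tag{4}$$

*(a)* Put $y=Z/k\le z\le1$ and $u=Ky$, so that $Z=u+y$. Induction, (4) and the properties of $F$ give
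$$S\ge z+F(Z-1-z,K-1)\ge y+F(u-1,K-1).$$
If $u\le1$, then $Z\le2$, and so $F(Z,K)\le Z^2/(Z+ZK)=y\le S$. If $u>1$, direct expansion using $u=Ky$ gives
$$y+F(u-1,K-1)-F(Z,K)=\frac{(u-1)^2+(1-y)(2K-u-1)}{(u+2K-3)(u+y+2K)}.$$
This is nonnegative because $1<u\le K$ and $y\le1$.

*(b)* If $z\ge1$, induction and (4) give $3S\ge3z+2(Z-1-z)-(K-1)\ge2Z-K$. If $z<1$, we use $Z\le(K+1)z$ in three cases.

- For $K=1$, we have $2Z-K\le4z-1\le3z\le3S$.
- For $K=2$, each component has at most two nodes of $O$, so $S_i\ge Z_i/2$. Then $3S\ge3z+\frac32(Z-1-z)=2Z-2+\frac12(1+3z-Z)\ge2Z-2$.
- For $K\ge3$, part (a) with $\lambda=1/3$ gives $9S_i\ge5Z_i-2K_i$. Then
$$9S\ge9z+5(Z-1-z)-2(K-1)\ge3(2Z-K)+(K-3)(1-z)\ge3(2Z-K).\qquad∎$$

**The lower bound.** Add edges to make the forest a tree. If $\gamma_k=0$, the greedy placement already detects every trace of positive weight. Otherwise scale the weights so that $\gamma_k=1$. By (1), Lemma 9 applies to the traces meeting an optimal $O$, with the list $g_1,\dots,g_k$ and $z_t=\gamma_t-1$. It gives
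$$R(A_k)=k+S\ge\frac{2R(O)+1}{3}.$$

**The example.** Take the path $o_1,a,g_2,o_2$, and attach the path $a,g_1,o_3$. Use the following traces.

| Trace | Weight |
|---|---|
| $\{o_1\}$, $\{o_2\}$, $\{o_3\}$ | 2 each |
| $\{g_2,a,o_1\}$, $\{g_2,o_2\}$ | 2 each |
| $\{g_1,a,o_1\}$, $\{g_1,a,g_2,o_2\}$ | 1 each |
| $\{g_1,o_3\}$ | 3 |

A greedy run can select $g_1,g_2,o_1$, with gains $5,4,2$. The placement $\{o_1,o_2,o_3\}$ earns 15. ∎

### F. Proof of Theorem 6

By Theorem 3, it suffices to estimate $\sigma(G)$.

**Lower bound.** For any distribution on $V$, there is a set of at most $\tau+1$ nodes whose deletion leaves components of mass at most $1/2$. This is the standard separator property of treewidth [19]. A random connection meets this set with probability at least $1/2$, so $\sigma(G)\ge1/(2\tau+2)$.

**Upper bound.** Replace each node of $G$ by a clique of $N$ copies, and each edge by a complete bipartite graph. Curticapean et al. [6] show that, for all large $N$, the result contains $r=\Omega(N\tau/\log(\tau+1))$ nodes on which every matching can be realized by node-disjoint paths. We may take $r$ even.

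Choose a uniform perfect matching on these nodes, and then a uniform one of its $r/2$ paths, with a random orientation. Its ends are a uniform ordered pair of distinct nodes, and it uses a copy of any given $v$ with probability at most $2N/r$. With probability $1/r$, output a single uniform node among the $r$ instead. The two ends are now independent and identically distributed. Projecting to $G$ gives $\sigma(G)\le(2N+1)/r=O(\log(\tau+1)/\tau)$.

**Planar networks.** If $H$ is a minor of $G$, then $\sigma(G)\le\sigma(H)$: replace $X$ and $Y$ by fixed representatives of their branch sets, and $Q$ by the union of its branch sets. On an $r\times r$ grid, take $X$ and $Y$ uniform, and let $Q$ be the row of $X$ together with the column of $Y$. This shows that the exposure of the grid is at most $2/r$. A planar graph of treewidth $\tau$ has a grid minor with $r=\Omega(\tau)$ [20], so $\sigma(G)=O(1/\tau)$.

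**Maximum degree three.** In an optimal random connection, $\Pr[Y=v]\le\sigma$ for every $v$. A ball of radius $d$ has at most $3\cdot2^d$ nodes. So, with probability at least $1/2$, the distance from $X$ to $Y$ is at least $\log_2(1/(6\sigma))$. Therefore
$$n\sigma\ge\mathbb E|Q|\ge\tfrac12\log_2\frac1{6\sigma}.$$
This forces $\sigma=\Omega(\log n/n)$, which matches the upper bound when $\tau=\Theta(n)$. ∎
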